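# The Memory–Rate Frontier for Time-Uniform Stochastic Optimization of Smooth Convex Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the time-uniform rate of a stochastic first-order method depends on how long it remembers its gradients. The setting is unconstrained smooth convex minimization with norm-sub-Gaussian noise. A method has memory $m$ if its $n$-th move, and the offset of its $n$-th query from the iterate, are arbitrary measurable functions of the last $m(n)$ gradients and random seeds. Suppose $m(n)=O(n/(\log n)^\delta)$ for some $\delta>0$, and let $h(n)=o(\sqrt n)$ be eventually nondecreasing. We prove that some method with memory $m$ has error $O(h(n)/\sqrt n)$ at all times, with high probability and uniformly over the problem class, if and only if
$$
\sum_{j=1}^\infty\frac1{h(2^j)^2}\exp\Big(-A\,h(2^j)^2\,\frac{m(2^j)}{2^j}\Big)<\infty\quad\text{for some }A>0 .
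$$
When $\sum_j m(2^j)/2^j<\infty$, every such method obeys the reciprocal-square frontier that Li, Chen and Wang found for SGD schedules, even if only the expected error is controlled. So do Adam, RMSProp and Lion with constant averaging coefficients, deterministic polynomially bounded learning rates, and no weight decay. Longer memory moves the frontier: the rate $\sqrt{\log n/n}$ is achievable with memory of order $n\log\log\log n/\log n$, and with no memory of smaller order.

## 1 Introduction

Stochastic gradient descent (SGD) [1] minimizes a function $f$ by the recursion $x_{t+1}=x_t-\eta_tg_t$, where $g_t$ estimates $\nabla f(x_t)$. Runs are often stopped after inspecting their progress. The guarantee that survives such stopping is a time-uniform one [2]:
$$
\mathbb P\Big(f(x_n)-f^*\le C_\alpha\frac{h(n)}{\sqrt n},\ \forall n\ge1\Big)\ge1-\alpha. \tag{1}
$$
For smooth convex objectives, Li, Chen and Wang [3] proved that a deterministic nonnegative schedule can achieve (1) exactly when
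$$
\sum_{j=1}^\infty\frac1{h(2^j)^2}<\infty. \tag{2}
$$
In particular, $h(n)=\sqrt{\log n}$ is out of reach. They asked whether the frontier persists for adaptive or randomized stepsizes.

We address a broader question: which property of SGD causes (2), and what must a method have in order to do better? The proof in [3] is written in terms of $\sum\eta_t$ and $\sum\eta_t^2$. These sums no longer describe a method once it normalizes, clips, takes signs or runs statistical tests. Many such methods do share one feature with SGD: they compute each move from recent gradients and keep no record of where they started. We show that this feature alone forces (2), and we determine how the frontier changes as the memory grows.

### 1.1 Contributions

We consider all methods whose moves and query offsets at time $n$ are functions of the last $m(n)$ observations. The functions may vary with $n$. We assume no linearity, continuity or moment bound.

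**Theorem 1.1 (Memory–rate frontier, informal).** *Let $h(n)=o(\sqrt n)$ be positive and eventually nondecreasing, and let $m(n)=O(n/(\log n)^\delta)$ for some $\delta>0$. Some horizon-free, confidence-independent method with memory $m$ satisfies (1), uniformly over smooth convex problems with norm-sub-Gaussian noise, if and only if*
$$
\sum_{j=1}^\infty\frac1{h(2^j)^2}\exp\Big(-A\,h(2^j)^2\,\frac{m(2^j)}{2^j}\Big)<\infty\quad\text{for some }A>0. \tag{3}
$$

The formal statement is Theorem 2.3. Sufficiency needs no growth restriction on $m$. The table lists some consequences.

| Memory $m(n)$ | Time-uniform rate |
|---|---|
| $O(n/(\log n)^a)$, $a>1$ | $h(n)/\sqrt n$ if and only if (2) holds |
| $\asymp n/\log n$ | $\sqrt{\log n\cdot\log\log\log n/n}$, and no smaller order |
| $\asymp n/(\log n)^a$, $0<a<1$ | $\sqrt{(\log n)^a\log\log n/n}$, and no smaller order |
| $\asymp n$ | $\sqrt{\log\log n/n}$ (we prove only achievability) |

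Thus no use of the last $n/(\log n)^{1.01}$ gradients achieves a profile that plain SGD cannot. In this short-memory range, our lower bound needs only a separate guarantee at each time. It also tolerates approximate forgetting, and therefore covers the usual exponential-averaging optimizers without weight decay, under the schedule conditions of Corollary 2.6.

### 1.2 Related works

Standard schedules lose a logarithm at the last iterate on nonsmooth problems [4, 5], and horizon-dependent schedules remove the loss [6, 7, 8]. For Lipschitz objectives on bounded domains, Kornowski and Shamir [9] show that the best anytime rate of a fixed schedule is $\Theta(\sqrt{\log n/n})$. Like [3], which is the closest work to ours, their lower bound concerns predetermined stepsizes.

Peng, Tang and Jia [10] study time-uniform exponents under heavy-tailed noise. They prove lower bounds for adaptive scalar stepsizes and for heavy-ball momentum with geometric or polynomial forgetting, and they show that a running average escapes these bounds. Their barriers are polynomial, whereas ours is logarithmic and holds under Gaussian noise. Ou and Wang [11] prove an $\Omega(\log n/\sqrt n)$ bound for averaged AdaGrad and inverse-square-root SGD, using a hinge of small slope that is close in spirit to our test functions. Everett and Qiu [12] examine empirically how optimizer memory should grow with the training horizon.

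Memory in this paper is the *age* of the information used. This differs from the number of stored bits, which is the resource in work such as [13]. We know of no earlier characterization of achievable rates in terms of this age.

### 1.3 Technical overview

For sufficiency, we prevent noise from accumulating along flat directions. Each round runs two short SGD passes from one base point. The first is a probe, and its endpoint is reported. If the probe moved farther than noise would explain, the base moves halfway to the endpoint of the second pass. Distance to the minimizer then grows in expectation only through false alarms, whose probability supplies the exponential factor in (3). The design borrows cooldown branches [14], Lookahead averaging [15] and displacement diagnostics [16]. The analysis uses the Moreau envelope as a potential, as in [17], with its parameter tied to the remaining step mass. This plays the role of the moving comparators in [3, 7, 8].

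For necessity, we feed the method pure noise and measure how much its position changes when one block of observations is resampled, in the manner of Efron and Stein [18]. Truncated squares of these changes replace $\sum\eta_t^2$. A method that responds to a weak slope must have large influences; this is a fluctuation–response bound in the spirit of [19]. Since the method forgets, it cannot cancel those influences later, and a Kolmogorov–Rogozin argument [20] shows that its position spreads out. A wider spread demands a stronger response. The $\ell$-th doubling of the spread turns out to consume only $O(4^{-\ell})$ of the series (3), so the series converges. This is a nonlinear counterpart of the Riccati recurrence in [3].

## 2 Preliminaries

We use the problem class of [3].

**Definition 2.1.** Fix $L,R,\sigma>0$. An instance in $\mathfrak P(L,R,\sigma)$ consists of the following.

1. A real separable Hilbert space, and a convex $L$-smooth function $f$ on it.
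2. An initial point $x_0$ and a minimizer $x^*$ with $\|x_0-x^*\|\le R$.
3. An oracle that answers an $\mathcal F_t$-measurable query $q_t$ with an $\mathcal F_{t+1}$-measurable vector $g_t=\nabla f(q_t)+Z_t$, where
$$
\mathbb E[Z_t\mid\mathcal F_t]=0,\qquad \mathbb E[\exp(\|Z_t\|^2/\sigma^2)\mid\mathcal F_t]\le e .
$$

Here $\mathcal F_t$ is the history before query $t$. Write $\Delta(x)=f(x)-f(x^*)$. After each query, the method also receives a fresh independent uniform seed $\xi_t$. Its $t$-th *observation* is $o_t=(g_t,\xi_t)$.

**Definition 2.2.** A *memory profile* is a map $m:\mathbb N_+\to\mathbb N_+$ with $m(1)=1$ and $m(n)\le m(n+1)\le m(n)+1$. A method has *memory $m$* if $q_0=x_0$ and, for $t\ge1$,
$$
x_t=x_{t-1}+\Phi_t(o_{t-m(t)},\dots,o_{t-1}),\qquad q_t=x_t+\Psi_t(o_{t-m(t)},\dots,o_{t-1}),
$$
where $\Phi_t,\Psi_t$ are measurable maps fixed before the run.

The condition $m(n+1)\le m(n)+1$ says that a forgotten observation stays forgotten. The error is measured at $x_t$, which may differ from the query point. SGD with a deterministic schedule has memory $1$. Projection and weight decay read the absolute position, so they are outside the model.

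Let $\mathcal H_0$ be the set of eventually nondecreasing $h:\mathbb N_+\to(0,\infty)$ with $h(n)=o(\sqrt n)$. We call $h\in\mathcal H_0$ *achievable with memory $m$* if one method with memory $m$ satisfies (1) for every $\alpha\in(0,1)$, with $C_\alpha$ common to all instances in $\mathfrak P(L,R,\sigma)$. The method may depend only on $h,m,L,R,\sigma$ and the ambient space. Throughout,
$$
N_j=2^j,\quad h_j=h(N_j),\quad m_j=m(N_j),\quad k_j=\frac{N_j}{m_j}\ge1,\quad \pi_j(A)=\frac{e^{-Ah_j^2/k_j}}{h_j^2}.
$$

**Theorem 2.3 (Memory–rate frontier, formal).** *Fix $L,R,\sigma>0$, $h\in\mathcal H_0$ and a memory profile $m$. Consider the statements:*

*(i) $h$ is achievable with memory $m$;*

*(ii) $\sum_j\pi_j(A)<\infty$ for some $A>0$.*

*Then (ii) implies (i). If $m(n)=O(n/(\log n)^\delta)$ for some $\delta>0$, the two are equivalent.*

The two directions are Theorems 3.4 and 4.2. The following corollaries are proved in Appendix A. The first identifies the memory at which SGD stops being optimal.

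**Corollary 2.4.** *If $\sum_j1/k_j<\infty$, the profiles in $\mathcal H_0$ achievable with memory $m$ are exactly those satisfying (2). If $k_j$ is nondecreasing and $\sum_j1/k_j=\infty$, some profile violating (2) is achievable with memory $m$.*

**Corollary 2.5.** *The table in Section 1.1 holds, where "no smaller order" excludes every profile in $\mathcal H_0$ that is little-$o$ of the stated one. Moreover, $h(n)\asymp\sqrt{\log n}$ is achievable if $m(n)\asymp n\log\log\log n/\log n$, and is not achievable if $m(n)=o(n\log\log\log n/\log n)$.*

For the last corollary, consider the coordinatewise recursions with $q_t=x_t$ and $a_{-1}=v_{-1}=0$:
$$
\begin{aligned}
a_t&=\beta_{1,t}a_{t-1}+(1-\beta_{1,t})g_t, & v_t&=\beta_{2,t}v_{t-1}+(1-\beta_{2,t})g_t^2,\\
c_t&=\beta_{0,t}a_{t-1}+(1-\beta_{0,t})g_t, & x_{t+1}&=x_t-\eta_t\psi_t .
\end{aligned}\tag{4}
$$
Here $\psi_t$ is one of $c_t$, a clipping of $c_t$, $\operatorname{sign}(c_t)$, or $c_t/(\sqrt{v_t}+\tau_t)$ with $\tau_t\ge0$. This family includes momentum SGD, signSGD, RMSProp, Adam [21] and Lion [22], all without weight decay. Adam's bias corrections can be absorbed into $\eta_t$ and $\tau_t$.

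**Corollary 2.6.** *Let all parameters in (4) be deterministic and independent of the horizon and the instance. Suppose $|\eta_t|$ is polynomially bounded, $\beta_{i,t}\in[0,1)$, and $1-\beta_{i,t}\ge(\log t)^3/t$ for large $t$. Let $h\in\mathcal H_0$. If, uniformly over $\mathfrak P(L,R,\sigma)$, either (1) holds for some $\alpha\in(0,1)$ or $\mathbb E\Delta(x_n)=O(h(n)/\sqrt n)$, then (2) holds.*

## 3 Sufficiency of the damped reciprocal-square series

Replacing $h$ by $\sqrt A\,h$, we assume in this section that
$$
\Pi:=\sum_j\pi_j(1)<\infty .
$$
Since $e^{-x}\ge1-x$, we have $h_j^{-2}\le\pi_j(1)+1/k_j$. If $m$ is bounded, (2) therefore holds, and the SGD schedule of [3, Theorem 2.3] achieves $h$ with memory $1$. From now on, assume $m(n)\to\infty$.

### 3.1 The gated dyadic method

A *pass* from $y$ with parameters $(b,\gamma)$ consists of $b$ SGD steps started at $y$, with stepsizes $\gamma(b-s)/b$ for $s=0,\dots,b-1$. We associate with it the quantities
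$$
\lambda=\frac{\gamma(b+1)}2,\qquad Q=b\gamma^2\sigma^2,\qquad \omega=16\gamma\sigma^2 .
$$
Thus $\lambda$ is the sum of its stepsizes.

Let $b_j$ be the largest power of two not exceeding $m_j/4$, and set
$$
K_j=\frac{N_j}{2b_j}\le4k_j,\qquad \gamma_j=\frac R{\sigma h_j\sqrt{N_j}},\qquad \kappa_j=\frac{h_j^2}{k_j}.
$$
Define $\lambda_j,Q_j,\omega_j$ from $(b_j,\gamma_j)$. Choose $J$ such that $h$ is nondecreasing on $[N_J,\infty)$ and, for all $j\ge J$, we have $h_j\ge1$, $b_j\ge32$ and $\gamma_j\le1/(2L)$. This is possible because $\Pi<\infty$ forces $h_j\to\infty$.

> **Algorithm 1 (Gated SGD).** Until time $N_J$, keep the iterate and the queries at $x_0$. Initialize the base point $y=x_0$. For $j\ge J$, divide the epoch $[N_j,N_{j+1})$ into $K_j$ rounds of $2b_j$ queries. In each round:
>
> 1. Run a pass from $y$ with parameters $(b_j,\gamma_j)$. Call its endpoint $z$.
> 2. Run a second such pass from $y$. Call its endpoint $z'$.
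> 3. Declare the gate *open* if $\kappa_j\le1$ or $\|z-y\|\ge9\sqrt{\kappa_jQ_j}$.
> 4. Take the next base point to be $y^+=(y+z')/2$ if the gate is open, and $y^+=y$ otherwise.
> 5. At the end of the round, move the iterate to $z$. Hold it there until the next round ends.

The method has memory $m$. Indeed, the gate and the vectors $z-y$, $y^+-y$ and $q_t-y$ are functions of the gradients of one round. Hence each move $x_t-x_{t-1}$ and each offset $q_t-x_t$ depends only on the current and previous rounds. These contain at most $4b_j\le m_j\le m(t)$ observations.

### 3.2 Core tool: an envelope with shrinking parameter

For $\Lambda>0$, define the Moreau envelope
$$
M_\Lambda(y)=\min_u\Big\{\Delta(u)+\frac{\|u-y\|^2}{2\Lambda}\Big\}.
$$
It is jointly convex in $(y,\Lambda)$ and nonincreasing in $\Lambda$, while $\Lambda M_\Lambda(y)$ is nondecreasing in $\Lambda$. We also use
$$
M_\Lambda(y)\le\frac{\|y-x^*\|^2}{2\Lambda},\qquad
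M_{\Lambda+\Lambda'}(y)\le M_\Lambda(z)+\frac{\|y-z\|^2}{2\Lambda'},\qquad
\Delta(y)\le(1+L\Lambda)M_\Lambda(y). \tag{5}
$$
Appendix B proves (5) and the next three lemmas.

**Lemma 3.1 (One pass).** *Let $z$ be the endpoint of a pass from $y$ with $\gamma\le1/(2L)$, and let $\bar z$ be the endpoint of the same pass run with exact gradients. Conditionally on the history at the start of the pass:*

*(i) for every $\Lambda\ge6\gamma$,*
$$
\mathbb E\exp\Big(\frac{M_\Lambda(z)-M_{\Lambda+\lambda}(y)}\omega\Big)\le\exp\big(\min\{1,\lambda/\Lambda\}\big);
$$

*(ii) $\mathbb E\|z-x^*\|^2\le\|y-x^*\|^2+Q$;*

*(iii) $\mathbb E\|z-\bar z\|^2\le Q$ and $\mathbb E\exp(\|z-\bar z\|^2/(32Q))\le2$.*

The next lemma shows that the gate damps the growth of the radius exponentially in $\kappa_j$, at a cost to progress that is only linear in $\kappa_j$.

**Lemma 3.2 (One round).** *Conditionally on the history at the start of a round in epoch $j$:*

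*(i) $\mathbb E\|y^+-x^*\|^2\le\|y-x^*\|^2+2Q_je^{-\kappa_j}$;*

*(ii) for every $\Lambda\ge\lambda_j$,*
$$
\mathbb E\exp\Big(\frac{M_\Lambda(y^+)-M_{\Lambda+\lambda_j/2}(y)}{\omega_j}\Big)\le\exp\Big(\frac{2\lambda_j}\Lambda+12\kappa_j\Big).
$$

### 3.3 Proof of sufficiency

**Lemma 3.3.** *If $\Pi<\infty$, then $\sum_je^{-2h_j^2}<\infty$ and $\log k_j=O(h_j^2)$.*

**Theorem 3.4 (Sufficiency part of Theorem 2.3).** *For every memory profile $m$, each $h\in\mathcal H_0$ satisfying (3) is achievable with memory $m$.*

*Proof.* By the reductions above, it suffices to analyze Algorithm 1. Fix $\alpha\in(0,1)$ and put $\varepsilon_j=\sigma Rh_j/\sqrt{N_j}$, so that $\omega_jh_j^2=16\varepsilon_j$. Let $y_{j,0},\dots,y_{j,K_j}=y_{j+1,0}$ be the base points of epoch $j$, and let $z_{j,i}$ be the endpoint of the probe from $y_{j,i}$. No constant below depends on the instance.

*Step 1: the radius.* The increments allowed by Lemma 3.2(i) total $2K_jQ_je^{-\kappa_j}=R^2\pi_j(1)$ over epoch $j$. Hence $\|y-x^*\|^2$, plus the sum of all future allowances, is a nonnegative supermartingale over the rounds. It starts at a value at most $R^2(1+\Pi)$. By Ville's inequality, with probability at least $1-\alpha/2$, every base point satisfies
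$$
\|y-x^*\|^2\le\rho^2:=2R^2(1+\Pi)/\alpha. \tag{6}
$$

*Step 2: one event for all rounds.* Apply Lemma 3.2(ii) to the first $i$ rounds of epoch $j$, lowering the parameter by $\lambda_j/2$ in each round and ending at $\lambda_j$. We have $\sum_{l=0}^{i-1}4/(l+2)\le4\log(i+1)$ and $\kappa_jK_j\le4h_j^2$. Therefore
$$
\mathbb E\exp\Big(\frac{M_{\lambda_j}(y_{j,i})-M_{(1+i/2)\lambda_j}(y_{j,0})}{\omega_j}\Big)\le(K_j+1)^4e^{48h_j^2}.
$$
For $c>0$, consider the following inequalities for all $j\ge J$:
$$
M_{\lambda_j}(y_{j,i})\le M_{(1+i/2)\lambda_j}(y_{j,0})+16c\,\varepsilon_j\qquad(0\le i\le K_j), \tag{7}
$$
$$
M_{6\gamma_j}(z_{j,i})\le M_{\lambda_j}(y_{j,i})+16c\,\varepsilon_j\qquad(0\le i<K_j). \tag{8}
$$
Apply Markov's inequality to the preceding moment bound for (7), and to Lemma 3.1(i) with $\Lambda=6\gamma_j$ for (8). The probability that any of these inequalities fails is at most
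$$
\sum_{j\ge J}2(K_j+1)^5e^{(48-c)h_j^2}.
$$
By Lemma 3.3 and dominated convergence, this sum tends to zero as $c\to\infty$. Fix $c$ making it at most $\alpha/2$, and assume (6)–(8).

*Step 3: passing between epochs.* Since $K_j\lambda_j\ge\gamma_jN_j/4$, inequalities (5)–(7) give
$$
M_{\lambda_j}(y_{j+1,0})\le\frac{\rho^2}{K_j\lambda_j}+16c\,\varepsilon_j\le C_1\varepsilon_j,\qquad C_1=\frac{4\rho^2}{R^2}+16c .
$$
Because $b_j$ and $h_j$ are nondecreasing,
$$
\max\{1,\lambda_j/\lambda_{j+1}\}\le\gamma_j/\gamma_{j+1}=2\varepsilon_{j+1}/\varepsilon_j .
$$
The two monotonicity properties of the envelope now yield $M_{\lambda_{j+1}}(y_{j+1,0})\le2C_1\varepsilon_{j+1}$. In the first epoch, $M_{\lambda_J}(x_0)\le LR^2/2$. Thus there is a constant $C_2$ with $M_{\lambda_j}(y_{j,0})\le C_2\varepsilon_j$ for all $j\ge J$.

*Step 4: the iterates.* By (5), (7), (8) and $6L\gamma_j\le3$,
$$
\Delta(z_{j,i})\le4M_{6\gamma_j}(z_{j,i})\le4(C_2+32c)\varepsilon_j .
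$$
Once the first round has ended, the iterate at a time $n\in[N_j,N_{j+1})$ is a probe endpoint from an epoch $j'\in\{j-1,j\}$ with $j'\ge J$. For such $j'$ we have $\varepsilon_{j'}\le2\sigma Rh(n)/\sqrt n$. The finitely many earlier iterates have error at most $LR^2/2$. This proves (1). ∎

## 4 Necessity of the damped reciprocal-square series

The lower bound uses only the following *test instances*. The space is $\mathbb R$, the initial point is $0$, the noise is i.i.d. $\mathcal N(0,\nu^2)$ with $\nu=\sigma/2$, and
$$
f_{\theta,a}(x)=\theta\sqrt{(x-a)^2+\theta^2/L^2}-\theta^2/L,\qquad 0<\theta\le\sigma,\quad|a|\le R .
$$
These functions are analytic, convex and $L$-smooth, with minimum $0$ at $a$. They satisfy
$$
|f'_{\theta,a}|\le\theta,\qquad f_{\theta,a}(x)\ge\theta|x-a|-\theta^2/L. \tag{9}
$$
The noise is admissible because $\mathbb Ee^{Z^2/\sigma^2}=\sqrt2$.

We prove the bound for a class larger than that of Definition 2.2.

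**Definition 4.1.** Let $x_t$ and $q_t$ be arbitrary measurable functions of $o_0,\dots,o_{t-1}$. The method has *fading memory $m$* if there are measurable maps $\Phi_t$ and a summable sequence $\epsilon_t\ge0$ such that, on every test instance and for every $t\ge1$,
$$
\mathbb P\big(|x_t-x_{t-1}-\Phi_t(o_{t-m(t)},\dots,o_{t-1})|>\epsilon_t\big)\le\epsilon_t .
$$

The queries of such a method may use the entire past.

**Theorem 4.2 (Necessity part of Theorem 2.3).** *Fix $h\in\mathcal H_0$, $B>0$, $\beta\in(0,1)$, $n_0\in\mathbb N_+$, and a method with fading memory $m$.*

*(i) Suppose $m(n)=O(n/(\log n)^\delta)$ for some $\delta>0$. If every test instance satisfies*
$$
\mathbb P\big(\Delta(x_n)\le Bh(n)/\sqrt n,\ \forall n\ge n_0\big)\ge\beta,
$$
*then (3) holds.*

*(ii) Suppose $\sum_j1/k_j<\infty$. If every test instance satisfies*
$$
\mathbb P\big(\Delta(x_n)\le Bh(n)/\sqrt n\big)\ge\beta\quad\text{for each }n\ge n_0,
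$$
*then (2) holds.*

For the rest of this section, assume the hypotheses of (i) or (ii). In both cases $k_j\to\infty$, so $m(n)=o(n)$.

### 4.1 Blocks and their influences

Set
$$
d=\lceil4/\beta\rceil,\qquad r_0=\frac R{5d},\qquad \mathcal T=\{iR/d:1\le i\le d\}.
$$
The $d$ intervals $[a-2r_0,a+2r_0]$, $a\in\mathcal T$, are disjoint. Choose a power of two $t_0$ with $\sum_{t>t_0}\epsilon_t\le\min\{r_0,\beta\}/4$. For $n\ge t_0$, define
$$
X_n=x_{t_0}+\sum_{t=t_0+1}^n\Phi_t(o_{t-m(t)},\dots,o_{t-1}).
$$
This is one fixed function of the observations. On every test instance,
$$
\mathbb P\Big(\sup_{n\ge t_0}|X_n-x_n|>r_0/4\Big)\le\beta/4. \tag{10}
$$

For $u\ge1$, let $t_u$ be the least $t$ with $t-m(t)\ge t_{u-1}$. The function $t-m(t)$ is unbounded and has increments in $\{0,1\}$, so $t_u-t_{u-1}=m(t_u)$. Define the blocks
$$
O_0=(o_t)_{t<t_0},\qquad O_u=(o_t)_{t_{u-1}\le t<t_u}.
$$
An increment of $X$ at a time in $(t_{u-1},t_u]$ involves only $O_{u-1}$ and $O_u$. Hence, for suitable measurable maps $\varphi_u$,
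$$
Y_w:=X_{t_w}=\varphi_0(O_0)+\sum_{u=1}^w\varphi_u(O_{u-1},O_u). \tag{11}
$$

Say that $u\ge1$ *belongs to epoch $j$* if $N_{j-1}<t_u\le N_j$. These blocks have length at most $m_j$ each and at most $N_j$ in total. If $N_{j-1}\ge t_0$, there are at least $\lfloor k_j/2\rfloor$ of them, because $t_u\le N_j-m_j$ implies $t_{u+1}\le t_u+m_j$.

Let $\mathbb P_0$ be the law under which the $g_t$ are i.i.d. $\mathcal N(0,\nu^2)$ and independent of the seeds. The blocks are independent under $\mathbb P_0$. Let $O_u'$ be an independent copy of $O_u$, and for $u\ge1$ put
$$
D_u=\varphi_u(O_{u-1},O_u)+\varphi_{u+1}(O_u,O_{u+1})-\varphi_u(O_{u-1},O_u')-\varphi_{u+1}(O_u',O_{u+1}).
$$
Resampling block $u$ changes *every* $Y_w$ with $w>u$ by this same amount. For $r>0$, define
$$
I_u(r)=\mathbb E_0\min\{1,D_u^2/r^2\},\qquad W_j(r)=\sum_{u\text{ in epoch }j}I_u(r),
$$
$$
V_j(r)=\sum_{i\le j}W_i(r),\qquad U_j(r)=\sum_{i\le j}2^{(i-j)/2}W_i(r).
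$$
Thus $V_j$ is the accumulated influence and $U_j$ is the recent influence. The definitions give
$$
V_j(r)\le4V_j(2r),\qquad \lim_{r\to\infty}V_j(r)=0,\qquad \sum_{i\le j}U_i(r)\le4V_j(r). \tag{12}
$$

### 4.2 Spreading and response

The three lemmas of this subsection are proved in Appendix C. The first says that accumulated influence spreads out the position.

**Lemma 4.3 (Spreading).** *There is a universal constant $C_0$ such that, for every $w$ in epoch $j$, every $a\in\mathbb R$ and every $r>0$,*
$$
\mathbb P_0(|Y_w-a|\le2r)\le C_0\,V_{j-1}(r)^{-1/2}.
$$

Given a test instance, let $\mathbb P^u$ be the hybrid law in which $O_0,\dots,O_u$ come from running the method on that instance, and all later blocks are pure noise. The second lemma says that a weak signal can shift the position only through recent influence.

**Lemma 4.4 (Response).** *Consider a test instance with $\theta\sqrt{t_0}\le\nu$. Let $w$ belong to epoch $j$, and put $\chi=\theta^2m_j/\nu^2$. For every $(1/r)$-Lipschitz $F:\mathbb R\to[0,1]$,*
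$$
|\mathbb E^{w-1}F(Y_w)-\mathbb E_0F(Y_w)|\le\frac{\theta\sqrt{t_0}}\nu+4e^\chi\sqrt{\chi k_j\min\{1,U_j(r)\}} .
$$

This lemma leaves out the signal in block $w$, which the method still remembers at time $t_w$. The third lemma shows that success cannot depend on that block. Put
$$
\varepsilon_j=\frac{\sqrt2Bh_j}{\sqrt{N_j}},\qquad A=\frac{16B^2}{r_0^2\nu^2},
$$
and define
$$
\mathcal J=\begin{cases}\{j\ge j_1:\ Ah_j^2/k_j\le\log k_j\}&\text{in case (i)},\\ \{j\ge j_1:\ Ah_j^2/k_j\le\beta^2/2\}&\text{in case (ii)},\end{cases}
$$
where $j_1$ is a sufficiently large constant. At epoch $j$ and scale $r\ge r_0$, we use the slope $\theta=2\varepsilon_j/r$. It tends to zero as $j\to\infty$, uniformly in $r\ge r_0$, and satisfies
$$
2\chi=\Big(\frac{r_0}r\Big)^2\frac{Ah_j^2}{k_j}. \tag{13}
$$

**Lemma 4.5 (Removing the last block).** *If $j_1$ is large enough, then for every $j\in\mathcal J$ and $r\ge r_0$ there is a block $w$ in epoch $j$ with the following property. For every $a\in\mathcal T$, on the instance $f_{\theta,a}$ with $\theta=2\varepsilon_j/r$,*
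$$
\mathbb P^{w-1}(|Y_w-a|\le r)\ge\beta/2 .
$$

### 4.3 Summability

*Proof of Theorem 4.2.* Enlarge $j_1$ so that $\theta\sqrt{t_0}/\nu\le\beta/8$ for all slopes under consideration. Set $V_*=(4C_0/\beta)^2$ and $r_\ell=2^\ell r_0$. Define the *level* of $j\in\mathcal J$ to be the largest $\ell\ge1$ with $V_{j-1}(r_\ell)\ge V_*$, or $0$ if there is none. The level is finite by (12).

*Step 1: one epoch.* Let $j$ have level $\ell$, and take $w$ from Lemma 4.5 with $r=r_\ell$. Some $a\in\mathcal T$ satisfies
$$
\mathbb P_0(|Y_w-a|\le2r_\ell)\le\beta/4 .
$$
For $\ell=0$, this follows from the disjointness of the $d$ intervals. For $\ell\ge1$, it follows from Lemma 4.3.

Let $F(x)=\min\{1,(2-|x-a|/r_\ell)_+\}$. Then $\mathbb E^{w-1}F(Y_w)-\mathbb E_0F(Y_w)\ge\beta/4$. Lemma 4.4 and (13) give
$$
\Big(\frac\beta{32}\Big)^2\le e^{2\chi}\chi k_j\min\{1,U_j(r_\ell)\}\le\frac{A\,4^{-\ell}}{\pi_j(A)}\min\{1,U_j(r_\ell)\}.
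$$
With $C=1024A/\beta^2$, we obtain
$$
\pi_j(A)\le C\,4^{-\ell}\min\{1,U_j(r_\ell)\}. \tag{14}
$$

*Step 2: one level.* Take any finite nonempty set $\mathcal S\subset\mathcal J$ of epochs of level $\ell$, with largest element $j^*$. By (12) and the definition of the level of $j^*$,
$$
\sum_{j<j^*}U_j(r_\ell)\le4V_{j^*-1}(r_\ell)\le16V_{j^*-1}(r_{\ell+1})\le16V_* .
$$
In (14), bound the minimum by $1$ for $j^*$ and by $U_j(r_\ell)$ for the other epochs. This gives
$$
\sum_{j\in\mathcal S}\pi_j(A)\le C(1+16V_*)4^{-\ell}.
$$
Taking the supremum over $\mathcal S$ and summing over $\ell\ge0$ yields $\sum_{j\in\mathcal J}\pi_j(A)<\infty$.

*Step 3: the remaining epochs.* In case (i), let $p=\max\{1,2/\delta\}$. On $\mathcal J$ we have $\pi_j(pA)\le\pi_j(A)$. For large $j\notin\mathcal J$, we have $\pi_j(pA)\le h_j^{-2}k_j^{-p}=O(j^{-2})$. Thus (3) holds with constant $pA$.

In case (ii), $h_j^{-2}\le e\,\pi_j(A)$ on $\mathcal J$, and $h_j^{-2}\le2A/(\beta^2k_j)$ for large $j\notin\mathcal J$. Both bounds are summable, which proves (2). ∎

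## 5 Conclusion

On smooth convex problems, the reciprocal-square frontier holds for every method whose moves depend on a window with $\sum_jm(2^j)/2^j<\infty$. For windows up to $n/(\log n)^\delta$, the benefit of memory is described exactly by the exponential factor in (3).

Three questions remain. We have not proved necessity for windows longer than every $n/(\log n)^\delta$. Our lower bound does not cover moves that depend on statistics or random choices retained for the whole run. Finally, the method that improves on SGD queries points other than its reported iterate, and we do not know whether (3) remains sufficient when $q_t=x_t$ is required.

## A Deferred proofs from Section 2

*Proof of Corollary 2.4.* The first claim follows from Theorems 3.4 and 4.2(ii).

For the second, let $S_j=\sum_{i=1}^j1/k_i$ and $h_j^2=k_j\log(2+S_j)$. Extend $h$ to be constant on each $[N_j,N_{j+1})$, with $h(1)=h_1$. Then $h$ is nondecreasing. Divergence of $S_j$ forces $m_j\to\infty$, and
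$$
S_j\le\sum_{i\ge1}\min\{1,m_j2^{-i}\}\le2+\log_2m_j .
$$
Hence $h_j^2/N_j=\log(2+S_j)/m_j\to0$, so $h\in\mathcal H_0$. Finally,
$$
\sum_{i\le j}h_i^{-2}\ge\frac{S_j}{\log(2+S_j)}\to\infty,\qquad
\sum_j\pi_j(2)\le\frac1{\log2}\sum_j\frac{S_j-S_{j-1}}{(2+S_j)^2}<\infty .
$$
So $h$ violates (2) and is achievable by Theorem 3.4. ∎

*Proof of Corollary 2.5.* The first row of the table follows from Corollary 2.4. For the other rows, $k_j\asymp j^a$ with $a\in[0,1]$. We apply Theorem 2.3 and use that $\pi_j(A)$ decreases in $h_j$.

If $a=1$ and $h_j^2\asymp j\log\log j$, then $\pi_j(A)=O(1/(j\log^2j))$ for large $A$. If $h_j^2=o(j\log\log j)$, then for every $A$ we eventually have $\pi_j(A)\ge1/(j\log j)$.

If $a<1$ and $h_j^2\asymp j^a\log j$, then $\pi_j(A)=O(j^{-2})$ for large $A$. If $h_j^2=o(j^a\log j)$, then for every $A$ we eventually have $\pi_j(A)\ge1/j$. This rules out achievability when $a>0$.

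Finally, let $h_j^2\asymp j$. If $j/k_j\asymp\log\log j$, then $\pi_j(A)=O(1/(j\log^2j))$ for large $A$. If $j/k_j=o(\log\log j)$, then for every $A$ we eventually have $\pi_j(A)\ge1/(j\log j)$, and necessity applies with $\delta=1/2$. ∎

*Proof of Corollary 2.6.* Take the memory profile $m(n)=\lceil n/\log^{3/2}(n+10)\rceil$, for which $\sum_j1/k_j<\infty$. We show that (4) has fading memory $m$.

Compute $\tilde c_t,\tilde v_t,\tilde\psi_t$ as in (4), after replacing all but the last $m(t+1)$ gradients by zero. On a test instance, $g_t$ is conditionally Gaussian with mean in $[-\sigma,\sigma]$ and variance $\nu^2$. For large $t$, the variable $c_t$ is conditionally Gaussian with standard deviation at least $\nu/t$. Thus, outside an event of probability $O(t^{-2})$, uniformly over test instances,
$$
\max_{s\le t}|g_s|\le t,\qquad|g_t|\ge t^{-2},\qquad|c_t|\ge t^{-3}.
$$
Assume these three bounds. Then $v_t\ge\tilde v_t\ge t^{-5}$. The product of the averaging coefficients across the window is at most $\exp(-c\log^{3/2}t)$ for some $c>0$. Therefore
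$$
|c_t-\tilde c_t|+|v_t-\tilde v_t|\le2t^2\exp(-c\log^{3/2}t).
$$
For large $t$, the signs of $c_t$ and $\tilde c_t$ agree. For the other three choices of $\psi_t$,
$$
|\psi_t-\tilde\psi_t|\le t^{5/2}|c_t-\tilde c_t|+t^6\sqrt{|v_t-\tilde v_t|}.
$$
Hence $|\eta_t||\psi_t-\tilde\psi_t|$ decays faster than every power of $t$, and Definition 4.1 holds with $\epsilon_t=O(t^{-2})$.

Theorem 4.2(ii) now applies. In the case of an expected-error bound, Markov's inequality supplies its hypothesis with $\beta=1/2$. ∎

## B Proofs and auxiliary results for sufficiency

### B.1 Noise and envelope inequalities

The noise assumption implies the standard bound $\mathbb E[e^{\langle v,Z_t\rangle}\mid\mathcal F_t]\le e^{2\sigma^2\|v\|^2}$ for $\mathcal F_t$-measurable $v$; see [3, Appendix B.2]. Jensen's inequality gives $\mathbb E[e^{c\|Z_t\|^2/\sigma^2}\mid\mathcal F_t]\le e^c$ for $c\in[0,1]$. By Cauchy–Schwarz,
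$$
\mathbb E\big[e^{\langle v,Z_t\rangle+c\|Z_t\|^2/\sigma^2}\mid\mathcal F_t\big]\le e^{4\sigma^2\|v\|^2+c}\qquad(0\le c\le1/2). \tag{15}
$$

The first inequality in (5) follows by taking $u=x^*$. The second follows from
$$
\frac{\|u-y\|^2}{\Lambda+\Lambda'}\le\frac{\|u-z\|^2}\Lambda+\frac{\|z-y\|^2}{\Lambda'}.
$$
For the third, smoothness and $\|\nabla f(u)\|^2\le2L\Delta(u)$ give, for every $u$,
$$
\Delta(y)\le\Big(\sqrt{\Delta(u)}+\sqrt{L/2}\,\|u-y\|\Big)^2\le(1+L\Lambda)\Big(\Delta(u)+\frac{\|u-y\|^2}{2\Lambda}\Big).
$$

**Lemma B.1.** *Let $0<\eta\le1/(2L)$, $\Lambda\ge6\eta$, $x^+=x-\eta(\nabla f(x)+Z)$ and $p=\nabla M_\Lambda(x)$. Then*
$$
M_\Lambda(x^+)\le M_{\Lambda+\eta}(x)-\frac\eta4\|p\|^2-\eta\langle p,Z\rangle+\frac{3\eta^2}{2\Lambda}\|Z\|^2 .
$$

*Proof.* Let $u$ attain the minimum defining $M_\Lambda(x)$, so that $p=(x-u)/\Lambda=\nabla f(u)$. Put $v=\nabla f(x)-p$. Cocoercivity gives $\langle p,v\rangle\ge\|v\|^2/(L\Lambda)$. Since $M_\Lambda$ is $(1/\Lambda)$-smooth,
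$$
M_\Lambda(x^+)\le M_\Lambda(x)-\eta\|p\|^2-\frac{\eta\|v\|^2}{L\Lambda}-\eta\langle p,Z\rangle+\frac{3\eta^2}{2\Lambda}\big(\|p\|^2+\|v\|^2+\|Z\|^2\big).
$$
The total coefficient of $\|v\|^2$ is nonpositive, and that of $\|p\|^2$ is at most $-3\eta/4$.

Next, replace $f$ by its tangent at $u$ in the definition of $M_{\Lambda+\eta}(x)$. This gives
$$
M_{\Lambda+\eta}(x)\ge\Delta(u)+\langle p,x-u\rangle-\frac{\Lambda+\eta}2\|p\|^2=M_\Lambda(x)-\frac\eta2\|p\|^2 .
$$
Combining the two estimates proves the claim. ∎

### B.2 Passes and rounds

*Proof of Lemma 3.1.* Let $z_s$ and $\bar z_s$ be the noisy and exact iterates of the pass. Write $\eta_s=\gamma(b-s)/b$, and index the noise locally as $Z_s$.

(i) Put $\Lambda_s=\Lambda+\sum_{l=s}^{b-1}\eta_l$, so that $\Lambda_0=\Lambda+\lambda$ and $\Lambda_b=\Lambda$. Apply Lemma B.1 with parameter $\Lambda_{s+1}$, divide by $\omega$, and use (15) with
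$$
v=-\frac{\eta_sp}\omega,\qquad c_s=\frac{3\eta_s^2}{32\gamma\Lambda_{s+1}}\le\frac12 .
$$
Since $4\sigma^2\|v\|^2\le\eta_s\|p\|^2/(4\omega)$, we get
$$
\mathbb E\Big[\exp\Big(\frac{M_{\Lambda_{s+1}}(z_{s+1})-M_{\Lambda_s}(z_s)}\omega\Big)\Bigm|\text{past}\Big]\le e^{c_s}.
$$
The bounds $\eta_s\le\gamma$ and $\Lambda_{s+1}\ge\Lambda$ give $\sum_sc_s\le\lambda/\Lambda$. Also $\Lambda\ge\eta_s$, so $\Lambda_{s+1}\ge\sum_{l\ge s}\eta_l\ge\gamma(b-s)^2/(2b)$. Hence $c_s\le1/b$ and $\sum_sc_s\le1$. Iterating the conditional bound proves (i).

(ii) The map $x\mapsto x-\eta_s\nabla f(x)$ is nonexpansive and fixes $x^*$. The noise is conditionally centered with second moment at most $\sigma^2$. Each step therefore adds at most $\gamma^2\sigma^2$ to $\mathbb E\|z_s-x^*\|^2$.

(iii) Put $d_s=(z_s-\bar z_s)/(\gamma\sigma)$. By nonexpansiveness,
$$
d_{s+1}=d_s'-\frac{\eta_sZ_s}{\gamma\sigma},
$$
where $d_s'$ is determined by the past and $\|d_s'\|\le\|d_s\|$. This gives $\mathbb E\|d_b\|^2\le b$, which is the first claim. For $0\le a\le1/2$, inequality (15) gives
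$$
\mathbb E\big[e^{a\|d_{s+1}\|^2}\mid\text{past}\big]\le e^{(a+16a^2)\|d_s\|^2+a}.
$$
The numbers $a_s=1/(16(b+s))$ satisfy $a_{s+1}+16a_{s+1}^2\le a_s$. Since $d_0=0$, iteration yields $\mathbb Ee^{\|d_b\|^2/(32b)}\le e^{1/16}\le2$. ∎

*Proof of Lemma 3.2.* We drop the index $j$.

(i) The gate is determined before the second pass starts. When it is open,
$$
\|y^+-x^*\|^2=\tfrac12\|y-x^*\|^2+\tfrac12\|z'-x^*\|^2-\tfrac14\|z'-y\|^2 .
$$
Conditionally on the first pass, Lemma 3.1(ii) then bounds the expected increase of the squared distance by $Q/2-\mathbb E\|z'-y\|^2/4$. There are three cases.

- If $\kappa\le1$, the increase is at most $Q/2\le2Qe^{-\kappa}$.
- If $\|\bar z-y\|\ge3\sqrt Q$, Lemma 3.1(iii) and the triangle inequality in $L^2$ give $\mathbb E\|z'-y\|^2\ge4Q$. The expected increase is nonpositive.
- Otherwise $\kappa>1$ and $\|\bar z-y\|<3\sqrt Q$. The gate can open only if $\|z-\bar z\|\ge6\sqrt{\kappa Q}$. By Lemma 3.1(iii), this has probability at most $2e^{-\kappa}$. The expected increase is at most $Qe^{-\kappa}$.

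(ii) Since $b\ge32$, we have $\Lambda-\lambda/2\ge\lambda/2\ge6\gamma$. Put
$$
S=\frac{M_{\Lambda-\lambda/2}(z)-M_{\Lambda+\lambda/2}(y)}\omega,\qquad
G=\frac{M_\Lambda(y^+)-M_{\Lambda+\lambda/2}(y)}\omega,
$$
and define $S'$ like $S$, with $z'$ in place of $z$. Lemma 3.1(i) bounds both $\mathbb Ee^S$ and $\mathbb Ee^{S'}$ by $e^{2\lambda/\Lambda}$.

If the gate is open, joint convexity gives
$$
M_\Lambda(y^+)\le\tfrac12M_{\Lambda+\lambda/2}(y)+\tfrac12M_{\Lambda-\lambda/2}(z'),
$$
that is, $G\le S'/2$. By Jensen's inequality, this settles the case $\kappa\le1$.

If the gate is closed, (5) and $Q/\lambda\le\omega/8$ give
$$
M_\Lambda(y)\le M_{\Lambda-\lambda/2}(z)+\frac{81\kappa Q}\lambda\le M_{\Lambda-\lambda/2}(z)+11\kappa\omega,
$$
that is, $G\le S+11\kappa$. Thus, for $\kappa>1$,
$$
\mathbb Ee^G\le\mathbb Ee^{S'/2}+e^{11\kappa}\mathbb Ee^S\le(1+e^{11\kappa})e^{2\lambda/\Lambda}\le e^{2\lambda/\Lambda+12\kappa}.\qquad∎
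$$

*Proof of Lemma 3.3.* Since $k_j\ge1$ and $h_j^2\le e^{h_j^2}$, we have $\pi_j(1)\ge e^{-2h_j^2}$. This proves the first claim.

For $j\ge J$, put $l=\log_2(k_j/h_j^2)\le j$. Suppose $J\le i\le j$ and $j-i\le l$. Monotonicity of $m$ and $h$ gives
$$
k_i\ge2^{i-j}k_j\ge h_j^2\ge h_i^2,
$$
so $\pi_i(1)\ge1/(eh_j^2)$. There are at least $l-J$ such indices. Therefore
$$
\log_2k_j\le J+\log_2h_j^2+e\Pi h_j^2=O(h_j^2).\qquad∎
$$

## C Proofs and auxiliary results for necessity

### C.1 Spreading

*Proof of Lemma 4.3.* By scaling, take $r=1$. We may assume $V_{j-1}(1)>0$. We use Esseen's inequality [20]: for a universal constant $C$ and every real random variable $Y$,
$$
\sup_a\mathbb P(|Y-a|\le2)\le C\int_{-1}^1|\mathbb Ee^{\mathrm isY}|\,ds .
$$

Among the blocks in epochs up to $j-1$, choose a residue class $\mathcal R$ modulo $3$ with
$$
V:=\sum_{u\in\mathcal R}I_u(1)\ge V_{j-1}(1)/3 .
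$$
Every $u\in\mathcal R$ is smaller than $w$. Condition on all blocks outside $\mathcal R$. By (11), $Y_w$ is then a constant plus the sum of the independent variables $\varphi_u+\varphi_{u+1}$, $u\in\mathcal R$.

The conditional characteristic function of the $u$-th summand depends only on $(O_{u-1},O_{u+1})$, and these pairs are disjoint for distinct $u\in\mathcal R$. Its squared modulus has expectation $\mathbb E_0\cos(sD_u)$. By independence and Cauchy–Schwarz,
$$
|\mathbb E_0e^{\mathrm isY_w}|\le\prod_{u\in\mathcal R}\big(\mathbb E_0\cos(sD_u)\big)^{1/2}\le\exp\Big(-\frac12\sum_{u\in\mathcal R}\mathbb E_0[1-\cos(sD_u)]\Big).
$$

Define a probability measure on $\mathbb R\setminus\{0\}$ by
$$
\mu(dx)=V^{-1}\min\{1,x^2\}\sum_{u\in\mathcal R}\mathbb P_0(D_u\in dx).
$$
By Jensen's inequality,
$$
|\mathbb E_0e^{\mathrm isY_w}|\le\int\exp\Big(-\frac V2\cdot\frac{1-\cos(sx)}{\min\{1,x^2\}}\Big)\mu(dx).
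$$
We integrate over $s\in[-1,1]$ for fixed $x$. If $|x|\le1$, then $1-\cos(sx)\ge s^2x^2/4$, and the integral is $O(V^{-1/2})$. If $|x|>1$, substitution and periodicity bound it by
$$
\frac{\lceil|x|/\pi\rceil}{|x|}\int_{-\pi}^\pi e^{-V(1-\cos y)/2}\,dy=O(V^{-1/2}).
$$
Both constants are universal, so Esseen's inequality completes the proof. ∎

### C.2 Likelihood ratios and response

Fix a test instance with slope $\theta$. The drift $\mu_t=f'(q_t)$ is a function of the earlier observations, and $|\mu_t|\le\theta$. Define
$$
\mathcal L_u=\exp\sum_{t\text{ in block }u}\Big(\frac{\mu_tg_t}{\nu^2}-\frac{\mu_t^2}{2\nu^2}\Big).
$$
Then $d\mathbb P^u/d\mathbb P_0=\mathcal L_0\cdots\mathcal L_u$. We set $\mathbb P^{-1}=\mathbb P_0$.

Let $n_u$ be the length of block $u$, and put $\chi_u=\theta^2n_u/\nu^2$. Integrating one Gaussian variable at a time gives, conditionally on the earlier blocks,
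$$
\mathbb E_0\mathcal L_u=1,\qquad\mathbb E_0\mathcal L_u^2\le e^{\chi_u},\qquad\mathbb E_0\mathcal L_u^{-1}\le e^{\chi_u}. \tag{16}
$$
Each observation that carries signal contributes at most $\theta^2/(2\nu^2)$ to the relative entropy. By Pinsker's inequality, for $-1\le u<w$,
$$
\operatorname{TV}(\mathbb P^w,\mathbb P^u)\le\tfrac12\sqrt{\chi_{u+1}+\dots+\chi_w}. \tag{17}
$$

*Proof of Lemma 4.4.* By (17), the difference to be bounded is at most $\theta\sqrt{N_j}/\nu=\sqrt{\chi k_j}$. This settles the case $U_j(r)\ge1$.

Otherwise, switch on the signal one block at a time. By (17), block $0$ contributes at most $\theta\sqrt{t_0}/\nu$. For $1\le u\le w-1$, let $Y_w'$ be $Y_w$ with $O_u$ replaced by $O_u'$. This variable does not involve $O_u$, and $\mathcal L_u-1$ integrates to zero over $O_u$. Therefore
$$
\mathbb E^uF(Y_w)-\mathbb E^{u-1}F(Y_w)=\mathbb E^{u-2}\big[\mathcal L_{u-1}(\mathcal L_u-1)\big(F(Y_w)-F(Y_w')\big)\big].
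$$
The last factor is at most $\min\{1,|D_u|/r\}$ in absolute value. Under $\mathbb P^{u-2}$, the blocks $O_{u-1},O_u,O_u',O_{u+1}$ that determine $D_u$ have their pure-noise law. Cauchy–Schwarz and (16) thus bound the absolute value of the display by
$$
\sqrt{e^{\chi_{u-1}}(e^{\chi_u}-1)I_u(r)}\le e^{\chi+1/2}\,\frac\theta\nu\sqrt{n_uI_u(r)} .
$$
Here we used $\chi_0\le1$, the bound $\chi_u\le\chi$ for $1\le u\le w$, and $e^x-1\le xe^x$.

Two further applications of Cauchy–Schwarz give
$$
\sum_{u=1}^{w-1}\sqrt{n_uI_u(r)}\le\sum_{i\le j}\sqrt{N_iW_i(r)}=\sqrt{N_j}\sum_{i\le j}2^{(i-j)/2}\sqrt{W_i(r)}\le2\sqrt{N_jU_j(r)} .
$$
Summing the contributions and using $2\sqrt e\le4$ proves the lemma. ∎

### C.3 Removing the last block

*Proof of Lemma 4.5.* Take $j_1$ large enough that the following hold for all $j\ge j_1$ and $r\ge r_0$:

- $N_{j-1}\ge\max\{t_0,n_0\}$, and $h$ is nondecreasing on $[N_{j-1},\infty)$;
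- $\theta\le\min\{\sigma,Lr_0/4\}$;
- $2\sqrt d\,k_j^{-1/4}\le\beta/4$.

For $N_{j-1}<n\le N_j$, we have $Bh(n)/\sqrt n\le\varepsilon_j$. By (9),
$$
f_{\theta,a}(x_n)\le\varepsilon_j\quad\Longrightarrow\quad|x_n-a|\le\frac r2+\frac\theta L\le\frac{3r}4. \tag{18}
$$
Let $\mathbb P_a$ be the law of the run on $f_{\theta,a}$, and let $\mathbb P_a^u$ be its hybrids. The laws $\mathbb P_a$ and $\mathbb P_a^u$ agree on events determined by blocks $0,\dots,u$.

*Case (ii).* Take any $w$ in epoch $j$. By (10) and (18), $\mathbb P_a^w(|Y_w-a|\le r)\ge3\beta/4$. Since $j\in\mathcal J$, equation (13) gives $\chi\le\beta^2/4$. By (17), passing to $\mathbb P_a^{w-1}$ loses at most $\beta/4$.

*Case (i).* For $w$ in epoch $j$, define
$$
G_{a,w}=\{|Y_u-a|\le r\text{ for all }u<w\text{ in epoch }j\},\qquad E_{a,w}=G_{a,w}\cap\{|Y_w-a|>r\}.
$$
The time-uniform hypothesis, (10) and (18) give
$$
\mathbb P_a^{w-1}(G_{a,w})=\mathbb P_a(G_{a,w})\ge3\beta/4 .
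$$
For each $a$, the first-failure events $E_{a,w}$ are disjoint. The epoch has at least $\lfloor k_j/2\rfloor\ge k_j/4$ blocks, so one of them satisfies
$$
\sum_{a\in\mathcal T}\mathbb P_a(E_{a,w})\le\frac{4d}{k_j}.
$$
Fix this $w$. By (16), $\mathbb E_a^w\mathcal L_w^{-2}=\mathbb E_a^{w-1}\mathcal L_w^{-1}\le e^\chi$. Since $j\in\mathcal J$, equation (13) gives $e^\chi\le\sqrt{k_j}$. Cauchy–Schwarz now yields
$$
\mathbb P_a^{w-1}(E_{a,w})=\mathbb E_a^w\big[\mathcal L_w^{-1}\mathbf 1_{E_{a,w}}\big]\le\sqrt{\frac{4de^\chi}{k_j}}\le\frac\beta4 .
$$
Therefore, for every $a\in\mathcal T$,
$$
\mathbb P_a^{w-1}(|Y_w-a|\le r)\ge\mathbb P_a^{w-1}(G_{a,w})-\mathbb P_a^{w-1}(E_{a,w})\ge\beta/2.\qquad∎
$$
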